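# On the complexity of Krause's multi-agent consensus model with weighted agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Krause's model, agents hold real opinions and repeatedly move to the average of the opinions at distance less than 1. We consider the weighted version, which Blondel, Hendrickx and Tsitsiklis used to characterize the equilibria that resist one light perturbing agent. We prove that, for integer weights written in binary, it is PSPACE-hard to decide whether two given agents end in the same cluster. This holds even if these two agents carry almost all the weight, and the initial condition is an equilibrium together with perturbing agents of exponentially small relative weight. Deciding whether the population splits by a time given in binary is PSPACE-complete, under the promise that rounding errors do not affect the answer. We also show that the topology of $n$ weighted agents can change $2^{\Omega(n)}$ times. Our constructions use exponentially large weight ratios and an opinion interval whose length grows with $n$.

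## I. Introduction

Many multi-agent systems with a state-dependent topology are known to converge, while little is known about their limits. A standard example is Krause's model of opinion formation [2], [3]. In its weighted form, agent $i\in\{1,\dots,n\}$ has a weight $w_i>0$ and a real opinion $x_i$, and

$$x_i(t+1)=\frac{\sum_{j:|x_i(t)-x_j(t)|<1}w_jx_j(t)}{\sum_{j:|x_i(t)-x_j(t)|<1}w_j}.\tag{1}$$

Agents at distance less than 1 are called *connected*. With integer weights, (1) is the original model with its population described by a histogram. It is also the continuous-agent model of [1] started from a step function.

Blondel, Hendrickx and Tsitsiklis [1] showed that finite-time convergence extends to (1), and then sought to describe the resulting clusters. In particular, they gave a closed-form answer to the question of when one perturbing agent of vanishing weight can merge two clusters. The critical distance is $1+\min(W,W')/\max(W,W')$, where $W,W'$ are the cluster weights. One would like similarly usable criteria for the effect of several perturbing agents, and ultimately for the limit of a given initial condition.

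Later work has determined the limit for special initial conditions [4], [5], and has settled the convergence time for unit weights. It is $O(n^3)$ [6], [7], and after earlier examples [8], [9], Ye and Goel [10] obtained a matching lower bound. The limit can therefore be computed in polynomial time if the weights are polynomially bounded integers, and in exponential time for binary weights. Large weights can make even three agents slow. This alone does not make prediction difficult, since (1) is linear while the topology is fixed.

Hardness results are known for systems that leave more freedom to their designer. General influence systems are Turing-complete [11]. Convergence of majority dynamics on directed graphs is PSPACE-complete [12]. Symmetric threshold networks with large weights can perform polynomial-space computations despite having a Lyapunov function [13]. In (1), however, there is no network to choose. The agents lie on a line, never change order, and never separate once they agree. We know of no earlier NP- or PSPACE-hardness result for (1), and of no example with superpolynomially many topology changes.

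In this paper, we show that (1) can evaluate quantified Boolean formulas. Unless P = PSPACE, no criterion checkable in polynomial time can thus tell whether a given set of light perturbing agents, with weights in binary, will merge two given clusters. The proof goes through an auxiliary system, a cascade of double integrators and quantizers, which we realize by a row of slowly moving clusters.

Three ingredients of this realization are borrowed. The light agent held at the center of mass of two clusters is from [1]. The transmission of a weak pull through light agents placed next to heavy ones is from [8], [9]. The accounting in terms of tensions appears in [10].

We state the lower bounds in Section II. We study the cascade model in Section III and relate it to (1) in Section IV. Section V lists open questions.

## II. The weighted discrete-agent model

### A. Basic properties

We say that the population *splits* at time $t$ if two consecutive opinions are then at least 1 apart.

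**Proposition 1** ([1, Section II]). *Under (1), the order of the opinions is preserved, the smallest opinion is nondecreasing, and the largest is nonincreasing. Two consecutive agents at distance at least 1 remain so, and the two sides then evolve independently. In finite time the system reaches an equilibrium, in which any two opinions are equal or at least 1 apart.*

We will use the following variant of the instability argument in [1].

**Lemma 1.** *Consider a system of three agents with $x_1\le x_2\le x_3$. If agent 2 is connected to both others and $x_3-x_1<1+\min(w_1,w_3)/\max(w_1,w_3)$, then they end in a single cluster.*

*Proof.* The condition reads $\max(w_1,w_3)(x_3-x_1)<w_1+w_3$. Since $x_1$ does not decrease, the next value of $x_2-x_1$ is at most
$$\frac{w_2(x_2-x_1)+w_3(x_3-x_1)}{w_1+w_2+w_3}<1.$$
Symmetrically, agents 2 and 3 remain connected. Since $x_3-x_1$ does not increase, the hypotheses hold forever, and connected agents coincide at equilibrium. ∎

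### B. Lower bounds

An *instance* consists of rational initial opinions and positive integer weights, all written in binary. The following theorems are proved in Section IV-C.

**Theorem 1.** *Given an instance and two agents $C,D$, it is PSPACE-hard to decide whether they end in the same cluster. This remains true for $n$-agent instances in which:*

*(i) $C$ and $D$ have equal weights and hold all but a fraction at most $2^{-n}$ of the total weight;*

*(ii) a subset of the agents, containing $C$ and $D$, forms an equilibrium, and the total weight of the other agents is at most $2^{-n}$ times the smallest weight in this subset.*

It is therefore hard even to distinguish a nearly unanimous limit from one with two nearly equal camps.

The difficulty does not come from exact arithmetic. A *$\nu$-trajectory* is a sequence that starts at the given opinions and in which each $x_i(t+1)$ is within $\nu$ of the right-hand side of (1).

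**Theorem 2.** *Suppose we are given an instance, a rational $\nu>0$ and an integer $T$, in binary. Suppose we are promised that either every $\nu$-trajectory splits at some time $t\le T$, or none does. Deciding which is the case is PSPACE-complete.*

The last bound involves no complexity classes. It contrasts with the $O(n^3)$ bound for equal weights.

**Theorem 3.** *For every $k\ge1$, there is an instance with $O(k)$ agents, of size polynomial in $k$, in which one pair of agents connects and disconnects at least $2^k$ times.*

## III. The cascade model

### A. Routes and tables

A *route* is a word over $\{+,-,*\}$. It describes a walk on $\mathbb Z$ starting at 0, in which $+$ and $*$ are steps up and $-$ is a step down. Each letter $*$ *emits* the integer from which it starts.

A *table* $H$ assigns a route $H(i)$ of length at most $K$ to each integer $-R\le i<R$. If the walk of $W$ stays in $[-R,R]$, we let $H(W)$ be the concatenation of the routes $H(i)$ over the integers successively emitted by $W$.

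A *program* is a list of tables $H_1,\dots,H_k$ for which the routes
$$W_0=*,\qquad W_l=H_l(W_{l-1})$$
are well defined, and $W_k$ is either the single letter $-$ or empty. The program *accepts* in the first case and *rejects* in the second.

Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [14]. Our first reduction combines two standard ideas: describing long words by substitutions (see [15]), and erasing intermediate results by running a computation backwards [16].

**Proposition 2.** *From such a formula one can compute, in polynomial time, a program that accepts if and only if the formula is true.*

*Proof.* Consider a transducer with input alphabet $\{0,\dots,A-1\}$ and one integer counter, initially 0. On reading the letter $a$ with counter value $c$, it outputs a word $\mathrm{out}(a,c)$ and adds $\mathrm{inc}(a)\in\{-1,0,1\}$ to the counter.

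Encode $a$ by the route $+^a*\,-^{a+1}$, followed by $-^A$, nothing, or $+^A$, according to $\mathrm{inc}(a)$. In the encoding of an input word, this route starts at $Ac$ and emits $Ac+a$. Let a table map $Ac+a$ to the encoding of $\mathrm{out}(a,c)$ for the next transducer. In this way, a chain of transducers is simulated by a list of tables, with $H_1(0)$ encoding the input. The tables have polynomial size if the alphabets, the words $\mathrm{out}(a,c)$ and the counter values are polynomially bounded. It thus suffices to build such a chain that outputs one letter "accept" if the formula is true and nothing otherwise. The last table encodes that letter by $-$.

Let the formula have $p$ variables. We use counters $v_1,\dots,v_p,u,r_{p+1},\dots,r_1$, in this order. An *instruction* adds $\pm1$ to a counter, possibly subject to a condition on one earlier counter. For a word $\Pi$ of instructions, let $\overline\Pi$ be the reversed word with opposite signs. No instruction modifies the counter it tests, so $\overline\Pi$ retraces the execution of $\Pi$.

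For each clause, let $\Lambda$ be the word that adds 1 to $u$ for each true literal. Let $\Pi_{p+1}$ be the concatenation, over all clauses, of
$$\Lambda,\quad(\text{add 1 to }r_{p+1}\text{ if }u\ge1),\quad\overline\Lambda.$$
Let $c_{p+1}$ be the number of clauses. For $i\le p$, let $c_i=1$ if the $i$th quantifier is existential and $c_i=2$ otherwise, and set
$$\Xi_i=\Pi_{i+1},\ (\text{add 1 to }r_i\text{ if }r_{i+1}\ge c_{i+1}),\ \overline\Pi_{i+1},$$
$$\Pi_i=\Xi_i,\ (\text{add 1 to }v_i),\ \Xi_i,\ (\text{add }{-1}\text{ to }v_i).$$
Suppose that $\Pi_i$ starts with $v_i,\dots,v_p,u,r_{p+1},\dots,r_i$ equal to 0. By downward induction, its only net effect is on $r_i$, and it makes $r_i\ge c_i$ exactly when the formula with $v_1,\dots,v_{i-1}$ fixed is true. All counter values are at most linear in the length of the formula.

The input of the chain is "$\Pi_1$, (accept if $r_1\ge c_1$)", with $\Pi_1$ regarded as one letter. For $i\le p+1$, the $i$th transducer replaces the letters $\Pi_i$ and $\overline\Pi_i$ by their definitions. These are followed by one transducer per counter, in the above order. Each executes and deletes the instructions that modify its counter. It resolves the instructions that test its counter, deleting them or making them unconditional, and it copies all other letters. An instruction is unconditional by the time it reaches the counter that it modifies, so the chain has the required output. ∎

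### B. Quantizers and signals

A *quantizer* $Q$ is given by rational *levels* $q_l$, one of which is 0, and rational *thresholds* $\theta_i$, with
$$q_0<\theta_1<q_1<\dots<\theta_r<q_r.$$
We set $Q(y)=q_l$ when exactly $l$ thresholds are smaller than $y$.

A *cascade* consists of quantizers $Q_j$ and coefficients $\lambda_j\in\{0,1\}$, for $j=1,\dots,m$. It defines functions on $[0,7]$ by $y_0(\tau)=\tau-7/2$ and
$$\ddot y_j=\lambda_jy_{j-1}-Q_j(y_{j-1}),\qquad y_j(0)=\dot y_j(0)=0.\tag{2}$$

An integer $\Gamma\ge2$ is a *bound* for the cascade if the following hold.

* The numbers of thresholds, the absolute values of the levels, and all $|y_j|$ and $|\dot y_j|$ are at most $\Gamma$.
* Within each quantizer, every level is at least $1/\Gamma$ away from every threshold.
* For every threshold $\theta$ of $Q_j$ and every $\rho>0$,
$$\big|\{\tau:|y_{j-1}(\tau)-\theta|\le\rho\}\big|\le\Gamma\rho.\tag{3}$$

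The cascade *accepts* if $y_m(5)\le-2/\Gamma$, and *rejects* if $y_m\equiv0$.

To represent routes, we use two motions from 0 to 6 that start and end at rest. The *slow* profile $\sigma_s$ has accelerations $1,0,-1$ for durations $1,5,1$. The *fast* profile $\sigma_f$ has the same accelerations for durations $2,1,2$. They cross $[2,4]$ at constant speeds 1 and 2.

A *signal* of a route, with scales $(\alpha,d)$, is a function that starts at 0, performs one step per letter, and is constant outside the steps. A step starting at time $\tau_0$ adds $\alpha\sigma((\tau-\tau_0)/d)$, where $\sigma=\sigma_f,-\sigma_f,\sigma_s$ for the letters $+,-,*$, respectively.

For a function $F$ on $[0,6]$, let
$$I_sF(\tau)=\int_0^\tau(\tau-u)F(\sigma_s(u))\,du,$$
and define $I_fF$ likewise. We call $F$ *balanced* if both functions and their derivatives vanish at the end of the respective profiles.

The next lemma, proved in Appendix A, lets a slow step produce any prescribed route while a fast step produces nothing.

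**Lemma 2.** *Let $K\ge1$ and $\delta=1/(8K)$. Let $N=c/\delta^2$, for a sufficiently large absolute integer $c$, and let $\zeta=\delta^2/(20N)$. Given a route of length at most $K$, let $v$ be its signal with scales $(\delta^2,\delta)$ whose $i$th step starts at $5/2+(8i-7)\delta$.*

*One can compute in polynomial time a quantizer $Q$, with thresholds $\sigma_f(i/N)$ for $0<i<5N$ and extreme levels 0 and 6, such that $F(\xi)=\xi-Q(\xi)$ has the following properties.*

*(a) $F$ is balanced, and $|I_fF|\le3\zeta/4$.*

*(b) Away from the jumps of $\ddot v$, we have $I_sF>\zeta$ where $\ddot v=-1$, $I_sF<-\zeta$ where $\ddot v=1$, and $|I_sF|<\zeta$ where $\ddot v=0$.*

*(c) For $\rho<\zeta/4$, the function $|I_sF|$ spends time at most $\rho/\zeta$ within $\rho$ of $\zeta$.*

**Proposition 3.** *From a program with $k$ tables one can compute, in polynomial time, a cascade with $m=2k+1$ and a bound $\Gamma$ (in binary), such that the cascade accepts or rejects as the program does. Each quantizer has $O(RK^2)$ thresholds. For $1\le l\le k$, the function $y_{2l+1}$ is a signal of $W_l$ whose steps end before time 5.*

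*Proof.* Let $\lambda_1=0$, and let $Q_1$ have thresholds $\pm5/2$ and levels $0,\pm5$. Then $y_1=5\sigma_s$ is a signal of $W_0$.

Suppose that $y_{2l-1}$ is a signal of $W_{l-1}$ with scales $(\alpha,d)$. Apply Lemma 2 to each $H_l(i)$, obtaining $v^i,Q^i,F^i$. Set $\lambda_{2l}=1$ and
$$Q_{2l}(\alpha(6i+\xi))=\alpha(6i+Q^i(\xi)),\qquad 0\le\xi\le6,\quad -R\le i<R,$$
extended by constants.

Between steps, $y_{2l-1}$ is a multiple of $6\alpha$, so $\ddot y_{2l}=0$. During a step from $i$ to $i+1$, the function $y_{2l}$ equals $\alpha d^2I_sF^i$ or $\alpha d^2I_fF^i$ in rescaled time. It returns to rest at 0 because $F^i$ is balanced. A step down is the time reversal of a fast step up, and produces the reversed response.

Set $\lambda_{2l+1}=0$, and give $Q_{2l+1}$ the thresholds $\pm\alpha d^2\zeta$ and the levels $0,\pm2\alpha d^2\zeta$. By Lemma 2, $\ddot y_{2l+1}$ equals $2\alpha d^2\zeta\,\ddot v^i$, in rescaled time, during a slow step from $i$. It vanishes outside the slow steps. Hence $y_{2l+1}$ is a signal of $W_l$ with scales $(2\alpha d^4\zeta\delta^2,d\delta)$. Its steps lie in $[5/2,7/2]$: this holds for $l=1$ by construction, and later steps are nested in earlier ones.

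It remains to choose $\Gamma$. All scales, levels and thresholds have polynomially many bits. Within distance $1/(4N^2)$ of a threshold of Lemma 2, both profiles have speed at least $1/(2N)$, and a signal has at most $7/d$ steps. Together with Lemma 2(a) and (c), this gives (3), with a constant of polynomially many bits, for all $\rho$ below some $2^{-\mathrm{poly}}$. For larger $\rho$, (3) follows by increasing $\Gamma$, since its left-hand side is at most 7. Finally, $y_m\equiv0$ if the program rejects, and otherwise $y_m(5)=-6\alpha$ for the last scale $\alpha$. ∎

## IV. Relation between the cascade and the discrete-agent models

### A. Construction

Call $w_iw_j|x_i-x_j|$ the *tension* of a connected pair. In one step, a tight group of total weight $M$ moves by approximately $1/M^2$ times the difference between the tensions on its two sides. We arrange heavy agents in a row and link them through light agents, so that all links carry the same tension at rest. Stage $j$ of the cascade is realized by the following agents, listed from left to right:

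$$B_{j-1}\ \ Z\quad\overset{\approx1}{\longleftrightarrow}\quad A\ \ P_1\cdots P_{r+1}\quad\overset{\approx1}{\longleftrightarrow}\quad S_0\cdots S_r\ \ B_j.$$

The agents $B_{j-1},A,B_j$ are heavy. The first two are just below the critical distance of [1], and the *reader* $Z$ sits near their center of mass. The right end of its confidence interval then falls among the *teeth* $P_i$. As $B_{j-1}$ moves right, the link shortens and its tension decreases linearly, but each new tooth reached by $Z$ increases it. This produces the right-hand side of (2), which $A$ and $B_j$ integrate in turn. The *separators* $S_l$ and the teeth give each other distinct neighbor sets, which keeps them from merging.

*Scales.* Fix a cascade with bound $\Gamma$, and let $r_j$ be the number of thresholds of $Q_j$. There will be $n=5+\sum_j(2r_j+5)$ agents, and we may assume that $\Gamma\ge2^n$. In this section and in Appendix B, $O(f)$ in an estimate denotes a quantity bounded by $\Gamma^c|f|$ for an absolute constant $c$. For a sufficiently large absolute integer $c_0$, let
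$$\epsilon=\Gamma^{-c_0m},\quad\mu=\epsilon^{m+1},\quad\kappa=\epsilon^{2m+4},\quad\eta=\kappa^{2m+4},\quad h=\eta^2/\kappa.$$
The tension at rest will be $\eta^2$, and one step of (1) will correspond to a time $h$ in (2).

Let $M_0=\eta^{-1/2}$, and $M_j=\epsilon^j$ for $j\ge1$. Let $\ell_j=1$ if $\lambda_j=1$, and $\ell_j=\epsilon$ otherwise. Define the displacement scales
$$b_0=\kappa\eta,\qquad a_j=\frac{\kappa b_{j-1}}{\ell_j^3M_j^2},\qquad b_j=\frac{\kappa a_j}{M_j^2}.$$
Each is at least $\kappa$ times the preceding one, and
$$a_j\le\epsilon b_{j-1},\qquad b_j\le\epsilon^4a_j,\qquad h\le\kappa^2b_m,\qquad\eta^2/\mu^2=\epsilon^2h.\tag{4}$$

*Stage $j$.* Write $b=b_{j-1}$, $M=M_j$, $\ell=\ell_j$ and $r=r_j$. Let $q_l,\theta_i$ be the data of $Q_j$, and put $\theta_{r+1}=3\Gamma$. For $1\le i\le r$, set
$$w_{P_i}=Mb(q_i-q_{i-1}),\qquad w_{S_i}=\ell Mb(\theta_{i+1}-\theta_i).$$
Set $w_{P_{r+1}}=\eta$, and determine $w_{S_0}$ from the linear equation
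$$\sum_{l<i}w_{S_l}w_{P_i}\big(1+b(q_l-\theta_i)\big)=\eta^2.\tag{5}$$
Since $b\le\kappa\eta$, we have $w_{S_0}=\eta(1+O(\kappa))$. The *group* $\mathcal A_j$ consists of $A$ and the teeth. Choose $w_A$ so that its total weight is $\ell M$.

Each agent $c$ has a *nominal position* $\bar c$. With $s=w_{S_0}/(\ell M)-b\theta_1\in[\eta/2,2\eta/\mu]$, let
$$\bar Z=\bar A+s-1,\qquad\bar P_i=\bar A+s+b\theta_i,$$
$$\bar S_l=\bar A+s+1+bq_l,\qquad\bar B_j=\bar S_r+\eta/M.$$
These choices give
$$\ell M(\bar P_i-\bar A)=\sum_{l<i}w_{S_l},\qquad M(\bar B_j-\bar S_l)=\sum_{i>l}w_{P_i}.\tag{6}$$
Let $\phi$ be the sum of $w_c(\bar c-\bar Z)$ over $A$ and the teeth with $\theta_i<0$, so that $\phi=\ell M(1+O(\eta/\mu))$. Set
$$w_Z=\eta^2/\phi,\qquad\bar Z=\bar B_{j-1}+\phi/M_{j-1}.\tag{7}$$
Starting from $\bar B_0=0$, these relations determine the nominal positions in all stages.

The group $\mathcal B_j$ consists of $B_j$, the separators of stage $j$ (if $j\ge1$), and the reader of stage $j+1$ (if $j<m$). Choose $w_{B_j}$ so that its total weight is $M_j$. Every group has weight at least $\mu$.

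*Output.* We add four agents $J,C,E,D$. With $\gamma=1-b_m/\Gamma$, let
$$w_J=\frac{\eta^2}{\gamma w_{B_m}},\qquad w_C=w_D=\frac1\eta,\qquad w_E=\epsilon\eta^3,$$
$$\bar J=\bar B_m+\gamma,\qquad\bar C=\bar J+\eta\gamma w_{B_m},\qquad\bar E-\bar C=\bar D-\bar E=1-3\kappa\eta^2.$$
Left alone, $E$ would merge $C$ and $D$. However, $J$ pulls $C$ away for as long as it is connected to $B_m$.

All agents start at their nominal positions, except that $\mathcal B_0$ is shifted by $-7b_0/2$. All these numbers are rational, with a number of bits polynomial in $\log\Gamma$ and the size of the cascade. Multiplying the weights by a common denominator does not change (1), and yields an instance.

### B. Approximation of the cascade

The following proposition is proved in Appendix B.

**Proposition 4.** *Consider any $\eta^5$-trajectory of this instance and any time $t\le7/h$ such that the population has not split before $t$. At time $t$, the agents are in the listed order, and the following hold.*

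*(a) In stage $j$, the reader is connected to $P_i$ if $y_{j-1}(th)\ge\theta_i+1/(2\Gamma)$, and is not if $y_{j-1}(th)\le\theta_i-1/(2\Gamma)$.*

*(b) Consecutive agents are connected, except possibly $(B_m,J)$, $(C,E)$ and $(E,D)$. The pair $(B_m,J)$ is connected if $y_m(th)=0$, and is not if $y_m(th)\le-2/\Gamma$.*

*(c) The agents $J,C,E,D$ are within $8\kappa\eta^2$ of their nominal positions. Both $x_E-x_C$ and $x_D-x_E$ equal*
$$1-\kappa\eta^2\big(3-th/2+O(\epsilon)\big).$$

### C. Proofs of the lower bounds

Given a quantified Boolean formula, we apply Propositions 2 and 3, followed by the above construction. This takes polynomial time. Note that $1/h$ is an integer.

*Proof of Theorem 1.* The heavy agents, together with $C$ and $D$, are initially more than 1 apart (see Step 1 of Appendix B), and each weighs at least $\mu/2$. The remaining agents weigh at most $4m\eta$ in total. The total weight outside $C$ and $D$ is at most $2\eta^{-1/2}$. This gives (i) and (ii).

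Suppose that the formula is false, so that $y_m\equiv0$. By Proposition 4(c), the population splits by time $7/h$. By (b), the first split lies between $C$ and $D$. They therefore end in different clusters.

Suppose that the formula is true. By (b), the population first splits at some time $t^*\le5/h$. By (c), this split is between $B_m$ and $J$, and
$$x_D(t^*)-x_C(t^*)\le2-\kappa\eta^2(1-O(\epsilon)).$$
From then on, $J,C,E,D$ form an independent system.

At time $t^*$, the only other agent connected to $J$ is $C$, and $w_J(x_C-x_J)=O(\eta^3)$. One step later, $J$ and $C$ are within $O(\eta^4)$ of $x_C(t^*)$, $D$ is within $O(\eta^4)$ of $x_D(t^*)$, and $E$ is within $O(\eta^4)$ of the midpoint. Thus $E$ is connected to the other three agents, and $x_D-x_J\le2-\kappa\eta^2/2$.

Now $J$ and $C$ have the same neighbors, so we may replace them by one agent of weight $w_C+w_J$ at their center of mass. The critical distance in Lemma 1 is then at least
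$$2-\eta w_J=2-O(\eta^3/\mu)>2-\kappa\eta^2/2.$$
Hence $C$ and $D$ end in the same cluster. ∎

*Proof of Theorem 2.* For hardness, take $\nu=\eta^5$ and $T=5/h$. By Proposition 4(b) and (c), every $\nu$-trajectory splits by time $T$ if the formula is true, and none does if it is false. For membership, round every update to the nearest multiple of $\nu$. This produces a $\nu$-trajectory that can be followed for $T$ steps in polynomial space. ∎

*Proof of Theorem 3.* Take $R=1$ and $K=4$. Let $H_l(0)={*}{-}{*}{-}$ for $l\le k$, and let all other entries, including those of a last table $H_{k+1}$, be empty. This program rejects, and $W_k=({*}{-})^{2^k}$. The number of thresholds per quantizer is bounded by an absolute constant, so the number of agents is linear in $k$.

Before time 5, the signal $y_{2k+1}$ makes $2^k$ round trips between two levels of $Q_{2k+2}$. Choose a threshold between them. It is at least $1/\Gamma$ away from both, while the signal changes by at most $\Gamma h$ in time $h$. The population does not split by time $5/h$. Proposition 4(a) then shows that the reader connects to and disconnects from the corresponding tooth on every round trip. ∎

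## V. Conclusions and open questions

The convergence theorem for Krause's model holds for arbitrary weights, but efficient prediction of the limit does not, unless P = PSPACE. The obstruction is already present in the setting of [1], an equilibrium perturbed by light agents, once many such agents are allowed.

Several questions remain. We do not know whether the exact problem in Theorem 1 belongs to PSPACE, since exact opinions may need exponentially many digits. Our opinion interval has length about $2m$, and we do not know whether hardness persists on an interval of fixed length.

We also do not control the cascade after it has delivered its answer. Our reduction therefore does not cover the questions of whether all agents reach consensus, or whether the limit is stable.

Finally, our initial conditions are step functions. Blondel, Hendrickx and Tsitsiklis note the apparent difficulty of determining which regular opinion functions keep a range larger than 2. It would be interesting to prove a lower bound for that problem.

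## Appendix

### A. Proof of Lemma 2

In this proof, the constants in $O(\cdot)$ are absolute. The thresholds divide $[0,6]$ into *cells*. Each cell has width at most $2/N$, and each profile crosses it in time at most $2/N$. The cells in $[1/2,4]$ have width at least $1/N$. All crossing times are rational.

Let $Q^0$ equal 0 on the first cell, 6 on the last, and the midpoint on every other cell. Let $F_0(\xi)=\xi-Q^0(\xi)$. Both profiles satisfy $|\ddot\sigma|\le1$, so the error bound of the trapezoidal rule shows that $F_0\circ\sigma$ has integral $O(N^{-3})$ over the crossing of an interior cell. The same holds for the end cells, where $|F_0|\le N^{-2}$. A partial crossing contributes $O(N^{-2})$. Thus $I_sF_0$, $I_fF_0$ and their derivatives are $O(N^{-2})$.

*Balancing.* A function $F$ is balanced if and only if $\int F(\sigma(u))\,du$ and $\int uF(\sigma(u))\,du$ vanish for both profiles. Consider the indicators of $[\frac12,\frac98]$, $[\frac98,2]$, $[2,3]$ and $[3,4]$, which are unions of cells. The four functionals, slow ones first, take on them the values
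$$\begin{pmatrix}5/8&7/8&1&1\\105/128&231/128&3&4\\1/2&1/2&1/2&1/2\\5/8&7/8&9/8&11/8\end{pmatrix}.$$
The last two rows span the arithmetic progressions. The second differences of the first two rows are $(-1,-1)/8$ and $(27,-25)/128$, which are independent. The matrix is therefore invertible.

Hence $F_0/\zeta+g_0$ is balanced for some combination $g_0$ of these indicators, with $|g_0|=O(N^{-2}/\zeta)=O(1/c)$. The functions
$$e_s=I_s(F_0/\zeta+g_0),\qquad e_f=I_f(F_0/\zeta+g_0)$$
and their derivatives are $O(1/c)$.

*Writing the route.* The function $\ddot v$ has at most $4K$ jumps, each between 0 and $\pm1$. They occur at times $\tau_i\in5/2+\delta\mathbb Z$ lying in $[5/2+\delta,7/2]$. Let $\omega$ be the symmetric triangular probability density on $[-\delta/2,\delta/2]$, and let $\psi$ be the convolution of $-2\ddot v$ with $\omega$. Then
$$|\psi|\le2,\qquad|\ddot\psi|\le8/\delta^2,\qquad|\psi(\tau_i)|=1.$$
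Within $\delta/4$ of each $\tau_i$, the function $\psi$ is monotone with $|\dot\psi|\ge2/\delta$. Elsewhere it is within $1/4$ of $-2\ddot v$.

Let $\beta_i$ be the convolution of $\omega$ with the indicator of $[\tau_i-\delta/2,\tau_i+\delta/2]$. It equals 1 at $\tau_i$ and vanishes outside $(\tau_i-\delta,\tau_i+\delta)$. Put
$$\tilde\psi=\psi-\sum_ie_s(\tau_i)\beta_i.$$
This is a $C^1$ piecewise quadratic function supported in $[5/2,9/2]$, with knots in $5/2+(\delta/2)\mathbb Z$. For $p=0,1,2$, the $p$th derivative of $\tilde\psi-\psi$ is $O(\delta^{-p}/c)$.

Define
$$g(\xi)=g_0(\xi)+\tilde\psi''(\xi+1/2),\qquad Q=Q^0-\zeta g.$$
Since $32K$ divides $N$, the function $g$ is constant on cells. It is supported in $[1/2,4]$, and $\zeta|g|\le9/(20N)$ for large $c$. The modified levels thus stay inside their cells, and $Q$ is a quantizer. Its levels are rational and computable in polynomial time.

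On $[2,4]$ we have $\sigma_s(\tau)=\tau-1/2$ and $\sigma_f(\tau)=2\tau-2$. Therefore
$$I_sF=\zeta(e_s+\tilde\psi),\qquad I_fF(\tau)=\zeta\Big(e_f(\tau)+\tfrac14\tilde\psi(2\tau-3/2)\Big).$$
This proves (a) for large $c$. Moreover, $I_sF/\zeta$ equals $\psi$ at every $\tau_i$. It differs from $\psi$ by at most $1/4$, and its derivative differs from $\dot\psi$ by at most $1/\delta$. It therefore crosses $\pm1$ exactly at the $\tau_i$, has slope at least $1/\delta$ in absolute value within $\delta/4$ of them, and is at least $1/2$ away from $\pm1$ elsewhere. This proves (b), and bounds the time in (c) by $4K\cdot2\rho\delta/\zeta=\rho/\zeta$. ∎

### B. Proof of Proposition 4

For a group $G$, let $M_G$ be its weight and $X_G$ its center of mass. Let $\xi_G$ be $X_G$ minus the nominal position of its heavy agent. Define
$$Y_j=\xi_{\mathcal B_j}/b_j,\qquad U_j=\xi_{\mathcal A_j}/a_j,\qquad e_c=x_c-\bar c-\xi_G\quad(c\in G).$$
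We call a time *good* if:

* (G1) all $|Y_j|$ and $|U_j|$ are at most $2\Gamma$;
* (G2) $|e_c|\le h$, except that the reader of stage $j$ need only satisfy $|e_Z|\le\sqrt\epsilon\,b_{j-1}$;
* (G3) $J,C,E,D$ are within $8\kappa\eta^2$ of their nominal positions.

At time 0, the light agents displace the center of mass of each group by $O(\eta^2/\mu^2)=O(\epsilon^2h)$. Time 0 is thus good, with $Y_j(0)=y_j(0)+O(\epsilon)$ and $U_j(0)=O(\epsilon)$.

*Step 1: The topology at a good time.* Every agent is within $O(\kappa\eta)$ of its nominal position. The nominal distances of
$$(B_{j-1},A),\quad(A,S_0),\quad(P_{r+1},B_j),\quad(B_m,C),\quad(J,E),$$
and of $(S_r,J)$ in the last stage, exceed $1+\mu\eta$. For the first pair, this uses $\phi/M_{j-1}\ge\epsilon^2\sqrt\eta/2$ and $s\le2\eta/\mu$. The nominal distance of $(Z,A)$ is less than $1-\mu\eta$. Since $\kappa=\epsilon^2\mu^2$, the actual distances lie on the same side of 1. Each group has diameter $O(\epsilon)$. By (4),
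$$x_{S_l}-x_{P_i}=1+b(q_l-\theta_i+O(\epsilon)),$$
$$x_{P_i}-x_Z=1+b(\theta_i-Y_{j-1}+O(\sqrt\epsilon)),\tag{8}$$
$$x_J-x_{B_m}=1-b_m(1/\Gamma+Y_m+O(\epsilon)).\tag{9}$$

The agents are therefore in the listed order, and all members of a group are connected. The other connected pairs are:

* $(P_i,S_l)$ for $l<i$;
* $(Z,A)$, and $(Z,P_i)$ for $i$ up to some index $i^*\le r$;
* $(J,C)$, and possibly the three exceptional pairs in (b).

We write $q=q_{i^*}$ for the level selected by the reader. By (8), $q=Q_j(Y_{j-1}+O(\sqrt\epsilon))$.

Suppose now that times $0,\dots,t$ are good, that there is no split at these times, and that $(t+1)h\le7$. We show that $t+1$ is good. We use $\Delta$ for a one-step increment.

*Step 2: Positions within groups.* Let $\hat x_c$ be the right-hand side of (1), so that $x_c(t+1)=\hat x_c+O(\eta^5)$. For $c\in G$, let $N_c$ be its set of neighbors outside $G$. Then
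$$M_G(\hat x_c-X_G)=\sum_{c'\in N_c}w_{c'}(x_{c'}-\hat x_c).\tag{10}$$
Averaging over $G$ gives
$$\Delta\xi_G=\frac1{M_G^2}\sum_{c\in G}\sum_{c'\in N_c}w_cw_{c'}(x_{c'}-\hat x_c)+O(\eta^5).\tag{11}$$
The products $w_cw_{c'}$ in (11) sum to $O(\eta^2)$, so $\Delta\xi_G=O(\epsilon^2h)$.

For a heavy agent, the right-hand side of (10) is $O(\eta^2/\mu)$. For a tooth $P_i$, (10) first gives $\hat x_{P_i}-X_G=O(\eta/\mu)$, so $x_{S_l}-\hat x_{P_i}=1+O(\eta/\mu)$. The right-hand side is then $\sum_{l<i}w_{S_l}+O(\eta^2/\mu)$, including the possible contribution of $Z$. For a separator $S_l$, it is similarly $-\sum_{i>l}w_{P_i}+O(\eta^2/\mu)$. By (6), all these agents have $e_c(t+1)=O(\epsilon^2h)$.

For the reader, $N_Z$ has weight $W=\ell M(1+O(\eta/\mu))$. The weights of the teeth telescope, giving
$$\sum_{c\in N_Z}w_c(\bar c-\bar Z)=\phi+Mbq+O(Mb^2).$$
Since $\ell=\lambda_j+O(\epsilon)$ and $a_j\le\epsilon b$,
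$$\Phi:=\sum_{c\in N_Z}w_c(x_c-\bar Z-bY_{j-1})=\phi-Mb\big(\lambda_jY_{j-1}-q+O(\epsilon)\big).\tag{12}$$
By (7) and (10),
$$(M_{j-1}+W)(\hat x_Z-\bar Z-bY_{j-1})=\Phi-\phi.$$
As $M\le\epsilon M_{j-1}$, we obtain $e_Z(t+1)=O(\epsilon b)$. This proves (G2) at time $t+1$.

*Step 3: Motion of the groups.* The total tension between $Z$ and $\mathcal A_j$ is $w_Z(\Phi-We_Z)$. By (7) and (12), it equals
$$T_j=\eta^2-\frac{\eta^2b}{\ell}\big(\lambda_jY_{j-1}-q+O(\sqrt\epsilon)\big).$$
By (5) and (4), the total tension between $\mathcal A_j$ and $\mathcal B_j$ is
$$T_j'=\eta^2+\eta^2(1+O(b))\big(b_jY_j-a_jU_j+O(h)\big)=\eta^2-\eta^2a_j\big(U_j+O(\epsilon)\big).$$
The tension between $B_m$ and $J$ is $T_{m+1}=\eta^2+O(\eta^2b_m)$.

Equation (11) involves $\hat x_c$ rather than $x_c$. By Step 2, their difference is $O(\sqrt\epsilon\,b)$ for a reader and $O(h)$ otherwise, which is absorbed by the error terms above. The double sum in (11) is thus $T_1$ for $\mathcal B_0$, $T_j'-T_j$ for $\mathcal A_j$, and $T_{j+1}-T_j'$ for $\mathcal B_j$.

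By (4), we have $T_j'-\eta^2=O(\epsilon\eta^2b)$, $T_{j+1}-\eta^2=O(\epsilon\eta^2a_j)$ and $\eta^5\le\epsilon hb_m$. Substituting the definitions of $b_0,a_j,b_j$ yields
$$\begin{aligned}\Delta Y_0&=h\big(1+O(\epsilon)\big),\\ \Delta U_j&=h\big(\lambda_jY_{j-1}-q+O(\sqrt\epsilon)\big),\\ \Delta Y_j&=h\big(U_j+O(\epsilon)\big).\end{aligned}\tag{13}$$

*Step 4: Comparison with the cascade.* The relations (13) hold at times $0,\dots,t$. Let $\rho_j$ be the maximum over $t'\le t+1$ of
$$|Y_j(t')-y_j(t'h)|+|U_j(t')-\dot y_j(t'h)|,$$
with the second term omitted for $j=0$. Then $\rho_0=O(\epsilon)$.

For $t'\le t$ and $\tau\in[t'h,(t'+1)h]$, the level selected at time $t'$ equals $Q_j(y_{j-1}(\tau))$, unless $y_{j-1}(\tau)$ is within $\rho_{j-1}+O(\sqrt\epsilon)$ of a threshold. By (3), these exceptional $\tau$ have total measure $O(\rho_{j-1}+\sqrt\epsilon)$. Summing (13) and comparing with the integrals of (2), we get
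$$\rho_j=O(\rho_{j-1}+\sqrt\epsilon).$$
Hence $\rho_j\le\Gamma^{c(j+1)}\sqrt\epsilon$ for an absolute constant $c$ independent of $c_0$. For large $c_0$, this is at most $1/(4\Gamma)$, which proves (G1).

*Step 5: The last four agents.* By (G3), $w_J(x_C-x_J)=\eta^3(1+O(\epsilon))$. Since $w_E=\epsilon\eta^3$,
$$\Delta x_C=-\eta^4(1+O(\epsilon)),\qquad\Delta x_D=O(\epsilon\eta^4).$$
As $\eta^4=\kappa\eta^2h$, at every time $t'\le t+1$ we have
$$x_C-\bar C=-\kappa\eta^2(t'h+O(\epsilon)),\qquad x_D-\bar D=O(\epsilon\kappa\eta^2).$$

The nominal positions of $E$ and $J$ are the weighted averages of the nominal positions of their neighbors. Their new deviations are therefore, up to $O(\eta^5)$, the weighted averages of the current deviations. The contribution of $B_m$ to the deviation of $J$ is $O(\eta b_m)=O(\epsilon\kappa\eta^2)$. It follows that
$$x_E-\bar E=-\kappa\eta^2(t'h/2+O(\epsilon)),\qquad x_J-\bar J=-\kappa\eta^2(t'h+O(\epsilon)).$$
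This proves (G3), completes the induction, and gives (c). Parts (a) and (b) follow from Step 1, (8), (9) and $\rho_j\le1/(4\Gamma)$. ∎
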